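# Exact Dispatch and Global Stability of Current Source Virtual Oscillator Control on Uniform-R/X Networks of Any Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dispatchable current source virtual oscillator control (dCVOC) stabilizes a grid-following converter on a weak grid by letting its power vary with the square of the voltage. We show that this dispatch error is avoidable. With one additional local integrator, each converter delivers its setpoint exactly when its steady-state voltage is at least a knee voltage $u_0$, and derates below it. Let the source voltages be at most 1 pu. For $1/\sqrt2<u_0<1$, we prove global convergence of all currents and voltages to a unique steady state, under hard current limits. The number of converters, the topology and the short circuit ratio are arbitrary, and the explicit gain bounds depend on none of them. We assume quasi-static lines with a common $R/X$ ratio, stiff sources, sufficiently inductive impedance loads of any size, setpoints with $p>0$ and $q\le-(R/X)p$, and current limits of at least $u_0^{-2}$ pu. The constant $1/\sqrt2$ is sharp: no controller that dispatches exactly down to a lower voltage is globally asymptotically stable on all such networks.

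## I. Introduction

A grid-following (GFL) converter must deliver its scheduled power and remain synchronized. On a weak grid these duties conflict. A converter that holds its power raises its current when the voltage falls, which depresses the voltage further. The power flow may then have several solutions or none.

Zhuang et al. [1] approached this conflict by dualizing dispatchable virtual oscillator control [2]. Their controller, dCVOC, comes with a global stability result for one converter on an infinite bus. In steady state it is a constant negative impedance, so it delivers $|u|^2$ times its setpoint. At 0.9 pu voltage, 19% of the power is missing. They leave multi-converter systems and DC bus dynamics open. The second problem cannot be separated from the dispatch error, since a DC bus settles only when power is balanced.

Existing guarantees for several GFL converters are of a different kind. The generalized short circuit ratio (gSCR) [3], [4] and the frequency-domain certificates surveyed in [5] concern small signals. The large-signal analysis in [6] takes the GFL current references as fixed. The current-limited controller in [7] is proved to converge for one converter, while for networks the existence of an equilibrium is proved. Static uniqueness results for the power flow use a network-dependent monotonicity domain [8], a loading bound [9], or a radial topology [10].

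This paper asks whether one local GFL controller can dispatch exactly over a fixed voltage band and be globally stable however large and weak the network is. For the class of networks in Section II, we construct such a controller and determine how wide the band can be. The limit is $1/\sqrt2$, the classical nose voltage of a single lossless line [11]. No meshed network in the class is worse than that line, provided its loads are sufficiently inductive. We know of no earlier GFL controller with this guarantee.

The main step is a property of the network. The derated powers are a strongly monotone function of the logarithms of the emulated admittances, with a modulus that is independent of the network. This remains true when some voltages have collapsed, and it needs no bound on angle differences.

Several ingredients are borrowed. The inner loop is that of [1]. Restoring power by adapting an admittance is a classical load model [11], used for control of star DC networks in [12]. Switching to constant impedance at low voltage is common in simulation programs. Monotone operators were applied to the power flow in [8]. Our network inequality adapts the supersolution method for Hardy inequalities on graphs [13], with a construction in the spirit of Bellman functions [14].

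## II. The Control Architecture of Adaptive dCVOC

### A. The Network Model

The network is a finite graph in which every bus has a path to a *source bus*. The sources are stiff and share a constant frequency $\omega_g$, unknown to the converters. In the frame rotating at $\omega_g$, their voltages are arbitrary constant phasors of magnitude at most 1. The voltage base is thus an upper bound on the source voltages. A bolted fault is a source of voltage zero.

Line $\{k,l\}$ has admittance $y_{kl}e^{-j\varphi_g}$ with $y_{kl}>0$. Each non-source bus may carry a load of admittance $Y_ke^{-j\phi_k}$ with $Y_k\ge0$. It may also carry a converter with setpoint
$$p_k^{\rm ref}+jq_k^{\rm ref}=S_ke^{-j\vartheta_k},\qquad S_k>0 .$$
The converter injects the current $S_ki_k$, so $i_k$ is in per unit of its own setpoint. We put $S_k=0$ at buses without a converter. As in [1], current tracking is ideal and the network is algebraic:
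$$e^{-j\varphi_g}\sum_l y_{kl}(u_k-u_l)+Y_ke^{-j\phi_k}u_k=S_ki_k \tag{1}$$
at every non-source bus $k$.

Fix the dCVOC rotation angle $\varphi\in[0,\pi/2]$ and a load parameter $\beta>0$. We assume:

- **(A1)** The line angle $\varphi_g$ and all load angles $\phi_k$ lie in $[\varphi,\pi/2]$.
- **(A2)** Every converter has $\pi/2-\varphi_g\le\vartheta_k<\pi/2$ and $\varphi+\vartheta_k>0$.
- **(A3)** Every load has $\cos(\varphi_g-\phi_k)\ge\beta\sin(\varphi_g-\phi_k)$.

The first part of (A2) says that $p^{\rm ref}_k>0$ and $q_k^{\rm ref}\le-(R/X)p_k^{\rm ref}$. On lossless lines it includes unity power factor, and (A3) says that each load consumes at least $\beta$ units of reactive power per unit of active power. The magnitudes $y_{kl}$, $Y_k$ and $S_k$ are unrestricted.

### B. From dCVOC to Adaptive dCVOC

Let $g_k$ be the squared current reference of converter $k$, and define
$$\varrho_k=e^{j(\pi/2-\varphi)}\Big(u_k-\frac{e^{-j\vartheta_k}i_k}{g_k}\Big),\qquad P_k=\Re\big(e^{j\vartheta_k}u_k\bar i_k\big). \tag{2}$$
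Here $P_k$ is the real part of the ratio of measured to scheduled complex power. At unity power factor, $P_k=p_k/p_k^{\rm ref}$.

Write $[\,\cdot\,]_a^b$ for clipping to $[a,b]$, and fix a knee voltage $u_0\in(0,1)$. *Adaptive dCVOC*, with positive gains $\kappa_k,\nu_k,\epsilon_k$, is
$$\begin{aligned}
\dot i_k&=\kappa_k(\varrho_k-\mu_ki_k)+jx_ki_k,\\
\dot x_k&=\nu_k\,\Im(\varrho_k\bar i_k),\\
\dot g_k&=\epsilon_kg_k\Big(1-[P_k]_{u_0^2g_k}^{g_k}\Big).
\end{aligned}\tag{3}$$
The state $x_k$ is the frequency stored in the synchronizing integrator minus $\omega_g$. In the stationary frame $\omega_g$ disappears, so only local signals are needed. The multiplier $\mu_k$ enforces the current limit $I_k$:
$$|i_k|\le I_k,\qquad \mu_k\ge0,\qquad \mu_k(I_k-|i_k|)=0. \tag{4}$$

For constant $g_k$ and $\mu_k=0$, the first two equations of (3) are those of [1], with one change. The integrator input is multiplied by $|i_k|$, which removes its singularity at zero current. The third equation is the added dispatch loop.

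Whatever the terminal voltage, $\dot g_k\ge0$ for $g_k\le1$ and $\dot g_k\le0$ for $g_k\ge u_0^{-2}$. We therefore take as state space the invariant set
$$\Omega=\{(i,x,g):\ |i_k|\le I_k,\ \ x_k\in\mathbb R,\ \ 1\le g_k\le u_0^{-2}\}.$$

The intended steady-state characteristic is
$$i_k=\frac{e^{j\vartheta_k}u_k}{\max(|u_k|,u_0)^2}, \tag{5}$$
which gives
$$p_k+jq_k=(p_k^{\rm ref}+jq_k^{\rm ref})\,\min\big(1,\,|u_k|^2/u_0^2\big).$$

## III. The Stability Analysis of Adaptive dCVOC

### A. The Unique Equilibrium and Its Global Stability

Put $a_0=\sqrt{u_0^2-\beta^2}$. The knee voltage and the load parameter must satisfy
$$\beta\le u_0\sqrt{1-u_0^2},\qquad m:=u_0^2\left(1-\frac1{2\beta}\sqrt{\frac{1-a_0}{a_0}}\right)>0. \tag{6}$$
The choice $\beta=u_0\sqrt{1-u_0^2}$ gives $m=u_0^2-\tfrac12$, so (6) can be met for every $u_0\in(1/\sqrt2,1)$.

On lossless lines with $\varphi=\arctan\beta$, this choice admits all lagging load power factors up to 0.89. A higher knee admits more. The pair $u_0=0.9$, $\beta=0.2$ satisfies (6) and admits power factors up to 0.98.

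For vectors indexed by the converters, let $\langle\xi,\xi'\rangle=\sum_kS_k\Re(\bar\xi_k\xi_k')$, with norm $\|\cdot\|$.

If $g$ is frozen and $\varrho=0$, then $i_k=g_ke^{j\vartheta_k}u_k$, and (1) becomes
$$\sum_ly_{kl}(u_k-u_l)=\sigma_ku_k,\qquad \sigma_k=S_kg_ke^{j\chi_k}-Y_ke^{j(\varphi_g-\phi_k)}, \tag{7}$$
where $\chi_k=\varphi_g+\vartheta_k\in[\pi/2,\pi)$. Denote its solution by $U(g)$. With $\gamma_k=\ln g_k$, define the *derated power map*
$$F_k(\gamma)=g_k\max\big(|U_k(g)|,u_0\big)^2. \tag{8}$$

**Proposition III.1 (Monotonicity and equilibrium).** *Assume (A1)–(A3) and (6).*

*(a) For all $g>0$, equation (7) has a unique solution, and $|U_k(g)|\le1$ at every bus.*

*(b) For all $\gamma,\tilde\gamma\ge0$,*
$$\langle\gamma-\tilde\gamma,\,F(\gamma)-F(\tilde\gamma)\rangle\ge m\|\gamma-\tilde\gamma\|^2. \tag{9}$$

*(c) Equations (1) and (5) have exactly one solution $(u^\star,i^\star)$. The values $g_k^\star=\max(|u_k^\star|,u_0)^{-2}$ lie in $[1,u_0^{-2}]$ and satisfy $F(\gamma^\star)=\mathbf 1$.*

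The proof is in Appendix A. To state the main result, choose positive design constants $\delta,\kappa,I$ and require of every converter that
$$\begin{gathered}
u_0^2\sin(\varphi+\vartheta_k)\ge\delta,\qquad u_0^{-2}\le I_k\le I,\qquad \kappa_k\ge\kappa,\\
\nu_k\le\frac{\delta\,\kappa_k^2}{2I^2},\qquad \epsilon_k\le\frac{m\,\delta^3\kappa}{8I(2+I)}.
\end{gathered}\tag{10}$$
Each converter can check (10) on its own.

**Theorem III.2 (Global stability with exact dispatch).** *Assume (A1)–(A3), (6) and (10). Then the closed loop (1)–(4) has the following properties.*

*(a) From every initial state in $\Omega$, the solution exists for all $t\ge0$, respects the current limits, and satisfies*
$$u(t)\to u^\star,\qquad i(t)\to i^\star,\qquad g(t)\to g^\star .$$
*Moreover, $x_k(t)\to0$ for every converter with $u_k^\star\ne0$.*

*(b) The equilibrium $(i^\star,0,g^\star)$ is Lyapunov stable. If no converter has $u_k^\star=0$, it is globally asymptotically stable on $\Omega$.*

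*(c) Every converter with $|u_k^\star|\ge u_0$ delivers exactly $p_k^{\rm ref}+jq_k^{\rm ref}$ in the limit. If the constant-power flow equations have a solution with all converter voltage magnitudes at least $u_0$, then $u^\star$ is that solution.*

The proof is in Appendix B. The exception $u_k^\star=0$ arises because a dead terminal carries no frequency information.

One consequence of the proof explains why grid strength drops out. Consider a power flow solution on a lossless network without loads, with all converters injecting at unity power factor. Suppose their voltage magnitudes are at least $v\in(0,1)$. Let $B$ be the positive definite susceptance matrix reduced to the converter buses. Then the operational gSCR [4] obeys
$$\lambda_{\min}\big(\operatorname{diag}(|u_k|^2/p_k)\,B\big)\ \ge\ \frac{v}{\sqrt{1-v^2}}. \tag{11}$$
Equality holds for a single line with source voltage 1 and terminal voltage $v$. Thus a network cannot be weak where its voltages are high. Lemma A.2 is the local form of this statement. It controls the converters above the knee, and derating takes care of the others.

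### B. The Sharpness of the Knee Voltage

Consider any controller for a converter with $S=1$ and $\vartheta=0$. Call it *dispatchable on $[u_0,1]$* if, for every constant terminal phasor with $u_0\le|u|\le1$, it has an equilibrium with $u\bar i=1$. Its dynamics and its behavior outside this band are arbitrary.

**Proposition III.3 (Sharpness).** *A controller dispatchable on $[u_0,1]$ has two distinct closed-loop equilibria, and hence no globally asymptotically stable one, in each of these cases:*

*(a) $u_0<1/\sqrt2$, on a suitable single lossless line without load;*

*(b) $u_0<1$, on a suitable single lossless line with a purely resistive load.*

*Proof.* Take source voltage 1, line reactance $X$ and load conductance $G$. The current $i=gu$ gives $u=1/(1-jX(g-G))$ and the power $g|u|^2$.

For (a), choose $v_-\in(u_0,1/\sqrt2)$, and set $v_+=\sqrt{1-v_-^2}$, $X=v_-v_+$ and $G=0$. The two values $g=v_\pm^{-2}$ give $|u|=v_\pm\in[u_0,1]$ and power 1.

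For (b), take $G=1$. Both $g=1$ and $g=1+X^{-2}$ give $|u|^2=1/g$ and power 1. For large $X$, both voltages lie in the band. ∎

Part (a) is the classical nose curve [11], and Theorem III.2 supplies the matching positive result for networks. Part (b) shows that (A3) cannot simply be dropped. We do not decide the endpoint $u_0=1/\sqrt2$.

Rescaling (a) produces two equilibria in any band once the source voltage is raised suitably. Hence no certificate that ignores the size of the source voltages can prove Theorem III.2. This applies in particular to incremental passivity and sector conditions on the network impedance.

### C. The Stability Considering Faults and the DC Bus

*1) Faults.* The set $\Omega$ does not depend on the network. After any finite sequence of sags, faults and line trips, the state is still in $\Omega$. Theorem III.2 then applies, provided the final network satisfies the assumptions of Section II. Within this model there is no critical clearing time. The controller rides through a fault by derating. It does not inject the reactive current that many grid codes require.

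*2) DC bus.* Take $\vartheta_k=0$. Let a DC link with stored energy $E_k$ receive the constant power 1, in per unit of the setpoint. Let an auxiliary unit supply the difference between $P_k$ and its clipped value. This unit acts as a chopper when the difference is negative and as a reserve when it is positive. Then
$$\dot E_k=1-[P_k]_{u_0^2g_k}^{g_k},$$
and the static feedback $g_k=\exp(\epsilon_k(E_k-E_k^0))$ reproduces the third equation of (3). Theorem III.2 therefore covers multi-converter systems with this DC bus model. The auxiliary unit is idle in any steady state above the knee.

## IV. Analytical Examples

Table I lists steady states for one converter with $p^{\rm ref}=1$ and $q^{\rm ref}=0$ on a lossless line with source voltage $u_g$. The values follow from $|u|^2=u_g^2/(1+g^2X^2)$. No time-domain simulations are reported.

**Table I.** Delivered power for dCVOC with fixed references ($g=1$) and for adaptive dCVOC ($u_0=0.9$).

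| $X$ | $u_g$ | $p$, dCVOC | $p$, adaptive | Voltage, adaptive |
|---|---|---|---|---|
| 0.25 | 1 | 0.941 | 1 | 0.966 |
| 0.39 | 1 | 0.868 | 1 | 0.902 |
| 0.65 | 1 | 0.703 | 0.751 | 0.780 |
| 0.25 | 0.2 | 0.038 | 0.045 | 0.191 |

In the last two rows the scheduled power cannot be transferred, and the converter settles at the derated point.

For the gains, take $\varphi=\pi/2$, $\vartheta_k=0$, $u_0=0.9$, $I=1.25$ and $\beta=u_0\sqrt{1-u_0^2}$. Then $m=0.31$ and $\delta=0.81$, and (10) allows $\nu_k\le0.25\,\kappa_k^2$ and $\epsilon_k\le0.005\,\kappa$. This one tuning works on every lossless network with purely inductive shunts. The gain bounds are only sufficient, and the bound on $\epsilon_k$ becomes very small when nearly resistive loads are admitted on lossless lines.

## V. Conclusion

Under (A1)–(A3), (6) and (10), we have established the following.

1. The derated power map is strongly monotone with a network-independent modulus, so the steady state exists and is unique at every grid strength.
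2. Adaptive dCVOC converges to this steady state from every state in $\Omega$, within its current limits. It meets the whole schedule whenever the schedule is feasible above the knee.
3. Every knee in $(1/\sqrt2,1)$ is achievable, and no controller achieves a knee below $1/\sqrt2$ with global asymptotic stability on all such networks.

The theorem does not cover unequal $R/X$ ratios, reactive power injection, constant-power consumption, line dynamics, or sources with their own dynamics.

## Appendix A. Proof of Proposition III.1

### Part (a)

By (A1) and (A2), $\Re\sigma_k\le0$. For a complex vector $w$ that vanishes at the sources, put
$$\mathcal E(w)=\sum_{\{k,l\}}y_{kl}|w_k-w_l|^2-\sum_k\Re\sigma_k\,|w_k|^2 .$$
This is the quadratic form of the Hermitian part of the linear system (7). It is positive definite because every bus has a path to a source. Hence $U(g)$ exists, is unique and is smooth in $g$. The same argument with $g=0$ shows that (1) determines $u$ from $i$.

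Since $|\sum_ly_{kl}-\sigma_k|\ge\sum_ly_{kl}$, equation (7) bounds $|U_k|$ by a weighted average of the neighboring values $|U_l|$. A maximum larger than 1 would propagate along a path to a source, which is impossible.

### Two lemmas

The lemmas use only the first inequality of (6). It is equivalent to $a_0\ge u_0^2$ and to $\beta^2\le a_0(1-a_0)$. In particular, $\beta\le1/2$.

Put $c=\beta/(1-a_0)$. Define $z(r)=a(r)+jb(r)$ on $[0,1)$ as follows:

- for $r\le u_0$, let $z(r)=(a_0+j\beta)\,r^2/u_0^2$;
- for $r\ge u_0$, let $z(r)$ be the point of modulus $r$ on the segment from $a_0+j\beta$ to $1$.

On this segment, $b=c(1-a)$ and $\frac{d}{da}(a^2+b^2)=2(a-cb)$. The quantity $a-cb$ is nonnegative at $a_0$ and strictly increasing in $a$. So $z$ is well defined, continuous, and smooth for $r\ne u_0$. Also $0\le a<1$ and $0\le b\le\beta$.

The weight $H=b/(1-a)$ extends continuously to $[0,1]$ and satisfies
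$$H(r)=c\quad(r\ge u_0),\qquad H(r)\ge\beta r^2/u_0^2\quad(r\le u_0). \tag{12}$$
On the open unit disc define
$$\zeta(u)=\frac{z(|u|)}{u\,(1-a(|u|))},\qquad \ell(u,\tilde u)=1+\Re\big(\zeta(u)(u-\tilde u)\big),$$
with $\zeta(0)=0$. The function $\zeta$ is continuous.

**Lemma A.1 (Two-point inequality).** *If $|u|,|\tilde u|<1$, then $\ell(u,\tilde u)>0$ and $\ell(u,\tilde u)\,\ell(\tilde u,u)\ge1$.*

*Proof.* The case $u=\tilde u$ is trivial. Otherwise, for $t\in[0,1]$ let
$$u_t=u+t(\tilde u-u),\qquad \alpha(t)=-\Re\big(\zeta(u_t)(\tilde u-u)\big).$$
Then $\ell(u,\tilde u)=1+\alpha(0)$ and $\ell(\tilde u,u)=1-\alpha(1)$. We claim that $\alpha'+\alpha^2\le0$, except at the finitely many $t$ with $|u_t|\in\{0,u_0\}$.

Write $r=|u_t|$ and $(\tilde u-u)/u_t=d_1+jd_2$. Put $\hat a=r\,da/dr$ and $\hat b=r\,db/dr$. Then
$$\frac{r'}{r}=d_1,\qquad (d_1+jd_2)'=-(d_1+jd_2)^2,\qquad \alpha=-\frac{ad_1-bd_2}{1-a}.$$
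Differentiation gives
$$\begin{aligned}-(1-a)^2(\alpha'+\alpha^2)={}&(\hat a-a)\,d_1^2+\big(2b-(1-a)\hat b-b\hat a\big)d_1d_2\\&+(a-a^2-b^2)\,d_2^2.\end{aligned} \tag{13}$$

For $r<u_0$, we have $\hat a=2a$ and $\hat b=2b$. The three coefficients are $a$, $0$ and $(a_0-r^2)r^2/u_0^2$, so (13) is nonnegative.

For $r>u_0$, we have $\hat b=-c\hat a$, so the middle coefficient is $2b$. The last coefficient is $(1-a)(a-cb)>0$. Differentiating $a^2+b^2=r^2$ gives $\hat a(a-cb)=a^2+b^2$, and hence
$$(\hat a-a)(a-cb)=b(b+ac)=bc .$$
The product of the first and last coefficients is therefore $bc(1-a)=b^2$. So (13) is a perfect square, and the claim follows.

The function $\Phi(t)=\exp\int_0^t\alpha$ is positive and $C^1$. Off a finite set, $\Phi''=(\alpha'+\alpha^2)\Phi\le0$, so $\Phi$ is concave. Its tangents at the two endpoints give
$$\Phi(1)\le\Phi(0)\,(1+\alpha(0)),\qquad \Phi(0)\le\Phi(1)\,(1-\alpha(1)).$$
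Thus $1+\alpha(0)$ and $1-\alpha(1)$ are positive, and their product is at least 1. ∎

**Lemma A.2 (Network Hardy inequality).** *Let $s_k=-\cos\chi_k\ge0$. For every $g>0$ and every $w$ vanishing at the sources,*
$$\mathcal E(w)\ge\sum_kS_kg_k(1+s_k)\,H(|U_k|)\,|w_k|^2. \tag{14}$$

*Proof.* Fix $\theta\in(0,1)$ and put $u=\theta U(g)$ at all buses, including the sources. This vector satisfies (7), and its entries lie in the open unit disc. By Lemma A.1,
$$\ell(u_k,u_l)|w_k|^2+\ell(u_l,u_k)|w_l|^2\ge2|w_k||w_l|,$$
and therefore
$$|w_k-w_l|^2\ge\big(1-\ell(u_k,u_l)\big)|w_k|^2+\big(1-\ell(u_l,u_k)\big)|w_l|^2 .$$
Multiply by $y_{kl}$ and sum over the lines. By (7), the coefficient of $|w_k|^2$ on the right is $-\Re(\zeta(u_k)\sigma_ku_k)$. Subtracting $\sum_k\Re\sigma_k|w_k|^2$ yields
$$\mathcal E(w)\ge\sum_k\frac{b_k\Im\sigma_k-\Re\sigma_k}{1-a_k}\,|w_k|^2,$$
where $a_k+jb_k=z(|u_k|)$.

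A load contributes $Y_k\big(\cos(\varphi_g-\phi_k)-b_k\sin(\varphi_g-\phi_k)\big)$ to the numerator. This is nonnegative by (A1) and (A3), since $0\le b_k\le\beta$.

A converter contributes $S_kg_k(b_k\sin\chi_k+s_k)$. Since $b_k\le1/2$ and $\sin\chi_k+s_k\ge1$,
$$b_k\sin\chi_k+s_k\ge b_k(\sin\chi_k+2s_k)\ge b_k(1+s_k).$$
This proves (14) with $H(\theta|U_k|)$ in place of $H(|U_k|)$. Let $\theta\to1$. ∎

To obtain (11), apply the lemma with $u_0=v$, $\beta=v\sqrt{1-v^2}$ and $g_k=|u_k|^{-2}$, so that $c=v/\sqrt{1-v^2}$. Then minimize over the values of $w$ at the buses without a converter.

### Part (b)

Let $\eta=\gamma-\tilde\gamma$, and let a prime denote the derivative along $\tilde\gamma+t\eta$ for $0\le t\le1$. On this segment $g_k\ge1$. Put $w=U'$, which vanishes at the sources. Differentiating (7) gives
$$\sum_ly_{kl}(w_k-w_l)-\sigma_kw_k=S_kg_k\eta_ke^{j\chi_k}U_k .$$
Multiply by $\bar w_k$, sum, and take real parts. The left side becomes $\mathcal E(w)$, so (14) gives
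$$N:=\sum_kS_kg_k\Big[\eta_k\Re\big(e^{j\chi_k}U_k\bar w_k\big)-(1+s_k)H(|U_k|)|w_k|^2\Big]\ge0 .$$

Set $\lambda=2\sqrt{(1-a_0)/a_0}$. Direct substitution shows that
$$\frac{4+\lambda^2}{4\lambda c}=\frac{\lambda}{4\beta}=1-\frac m{u_0^2}. \tag{15}$$
Each $F_k$ is the maximum of two smooth functions. It is therefore Lipschitz along the segment, and almost everywhere its derivative is that of an active branch. Write $\langle\eta,F'\rangle-\lambda N=\sum_kS_kg_kQ_k$. We bound each $Q_k$, dropping the index.

*Branch $F=g|U|^2$, where $|U|\ge u_0$.* Here
$$Q=|U|^2\eta^2+\eta\,\Re\big((2-\lambda e^{j\chi})U\bar w\big)+\lambda(1+s)c\,|w|^2 .$$
We have $|2-\lambda e^{j\chi}|^2=4+\lambda^2+4\lambda s\le(4+\lambda^2)(1+s)$. Minimizing over $w$ and using (15),
$$Q\ge|U|^2\eta^2\Big(1-\frac{4+\lambda^2}{4\lambda c}\Big)\ge m\eta^2 .$$

*Branch $F=gu_0^2$, where $|U|\le u_0$.* By (12) and (15),
$$Q\ge u_0^2\eta^2-\lambda|\eta||Uw|+\frac{\lambda\beta}{u_0^2}|Uw|^2\ge u_0^2\eta^2\Big(1-\frac{\lambda}{4\beta}\Big)=m\eta^2 .$$

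Since $N\ge0$ and $g_k\ge1$, it follows that $\langle\eta,F'\rangle\ge m\|\eta\|^2$ almost everywhere. Integration over $t$ gives (9).

### Part (c)

By (a), the continuous map $g\mapsto\big(\max(|U_k(g)|,u_0)^{-2}\big)_k$ sends the box $1\le g_k\le u_0^{-2}$ into itself. Brouwer's theorem gives a fixed point, which yields a solution of (1) and (5).

Conversely, take any solution and set $g_k=\max(|u_k|,u_0)^{-2}$. Then $u=U(g)$, so $g$ lies in the box by (a), and $F(\gamma)=\mathbf 1$. By (9), only one such $g$ exists. ∎

## Appendix B. Proof of Theorem III.2

Equations (3) and (4) describe a locally Lipschitz vector field projected onto a closed convex set. Such a system has a unique maximal solution, which is locally Lipschitz, satisfies the equations almost everywhere, and continues as long as it stays bounded [15]. Here $i$, $g$ and $\dot x$ are bounded, so the solution exists for all $t\ge0$.

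Products of vectors are componentwise. Put $\psi=\pi/2-\varphi$ and
$$f_k=\kappa_k(\varrho_k-\mu_ki_k),\quad d_k=jx_ki_k,\quad \Delta_k=1-[P_k]_{u_0^2g_k}^{g_k},\quad \eta=\gamma-\gamma^\star .$$
Then $\dot i=f+d$ and $\dot\eta_k=\epsilon_k\Delta_k$.

Let $\|\cdot\|_T$ be the $L^2(0,T)$ norm built from $\|\cdot\|$, and let $R_0$ be the distance of the initial state from $(i^\star,0,g^\star)$. The letter $C$ denotes constants that may depend on the system, but not on $T$ or the initial state. We use $\delta\le u_0^2<1$. We also use $m<1/2$, which follows from $\beta^2\le a_0(1-a_0)$.

**Step 1: Static estimates.** At the converter buses, (1) has the form $u=u^{\rm oc}+Zi$. Hence
$$\varrho=e^{j\psi}u^{\rm oc}+A(g)i,\qquad A(g)=e^{j\psi}\big(Z-\operatorname{diag}(e^{-j\vartheta_k}/g_k)\big).$$
If a current increment $\xi$ causes the voltage increment $w$, then (1) gives
$$\sum_kS_k\bar\xi_kw_k=e^{j\varphi_g}\sum_{\{k,l\}}y_{kl}|w_k-w_l|^2+\sum_kY_ke^{j\phi_k}|w_k|^2 .$$
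By (A1), the real part of $e^{j\psi}$ times this expression is nonpositive. Moreover, $\Re e^{j(\psi-\vartheta_k)}/g_k=\sin(\varphi+\vartheta_k)/g_k\ge\delta$. Thus, on $\Omega$,
$$\langle\xi,A(g)\xi\rangle\le-\delta\|\xi\|^2\quad\text{for all }\xi. \tag{16}$$

Let $h_k(g)=g_ke^{j\vartheta_k}U_k(g)$. This is the current at which $\varrho$ vanishes, and $h(g^\star)=i^\star$. By Proposition III.1(a) and (10), $|h_k|\le g_k\le I_k$. Since also $F(\gamma^\star)=\mathbf 1$, the point $(i^\star,0,g^\star)$ is an equilibrium in $\Omega$.

Differentiate $e^{j\psi}u^{\rm oc}+A(g)h=0$ along the segment from $\gamma^\star$ to $\gamma$. This gives
$$(Ah')_k=-e^{j(\psi-\vartheta_k)}\eta_kh_k/g_k,$$
so $\|h'\|\le\|\eta\|/\delta$ by (16). From $F_k=\max(|h_k|^2/g_k,\,u_0^2g_k)$ we get $|F_k'|\le2|h_k'|+g_k|\eta_k|$. Since $g_k\le1/\delta$,
$$\|h(g)-i^\star\|\le\frac{\|\eta\|}{\delta},\qquad \|F(\gamma)-\mathbf 1\|\le\frac{3\|\eta\|}{\delta}. \tag{17}$$

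Now take $\xi=i-h(g)$, so that $\varrho=A(g)\xi$. By (4) and $|h_k|\le I_k$, we have $\langle\xi,\mu i\rangle\ge0$. Hence $\langle\xi,\varrho-\mu i\rangle\le-\delta\|\xi\|^2$, which implies
$$\|i-h(g)\|\le\frac{\|f\|}{\delta\kappa}. \tag{18}$$

Next, (2) gives
$$P_k=\frac{|i_k|^2}{g_k}+\mu_k|i_k|^2\sin(\varphi+\vartheta_k)+\frac{\Re\big(e^{j(\vartheta_k-\psi)}f_k\bar i_k\big)}{\kappa_k}.$$
If $\mu_k>0$, the first term equals $I_k^2/g_k\ge g_k$, which already reaches the upper clipping level. So adding the nonnegative second term never changes the clipped value of the first. The third term is at most $I|f_k|/\kappa$ in modulus.

The function $r\mapsto[r^2/g_k]_{u_0^2g_k}^{g_k}$ is 2-Lipschitz and equals $F_k$ at $r=|h_k|$. Together with (18), this gives
$$\|\Delta+F(\gamma)-\mathbf 1\|\le K\|f\|,\qquad K=\frac{2+I}{\delta\kappa}. \tag{19}$$

**Step 2: The dispatch loop.** Let $V_g=\sum_kS_k\eta_k^2/(2\epsilon_k)$. By (9) and (19),
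$$\dot V_g=\langle\eta,\Delta\rangle\le-m\|\eta\|^2+K\|\eta\|\|f\|. \tag{20}$$
Integration gives $\|\eta\|_T\le(K/m)\|f\|_T+CR_0$. With (17), (19) and $\delta m<1/2$, we obtain
$$\|\Delta\|_T\le\frac{7K}{2\delta m}\|f\|_T+CR_0. \tag{21}$$

**Step 3: The synchronizing integrator.** Since $\mu_k$ is real, $\dot x_k=\nu_k\Im(f_k\bar i_k)/\kappa_k$. Let $V_x=\sum_kS_k\kappa_kx_k^2/(2\nu_k)$. Then
$$2\dot V_x=2\langle d,f\rangle=\|\dot i\|^2-\|f\|^2-\|d\|^2,$$
so
$$2V_x(T)+\|f\|_T^2+\|d\|_T^2=2V_x(0)+\|\dot i\|_T^2. \tag{22}$$

**Step 4: The current loop.** We use a Krasovskii-type estimate. Because the limiter is not smooth, we work with the difference quotient $Di(t)=(i(t+\tau)-i(t))/\tau$ for $\tau>0$. Let $W=\sum_kS_k|Di_k|^2/(2\kappa_k)$. Almost everywhere,
$$\begin{aligned}\frac{1}{\kappa_k}\frac{d}{dt}Di_k={}&\big(A(g(t))Di\big)_k+\frac{jx_k(t)}{\kappa_k}Di_k-D(\mu_ki_k)\\&+\Big(\frac{j\,Dx_k}{\kappa_k}-e^{j(\psi-\vartheta_k)}D(1/g_k)\Big)\,i_k(t+\tau).\end{aligned}$$
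Take the inner product with $Di$. The first term is bounded by (16), and the second contributes zero. The third contributes a nonpositive amount, because $\mu_ki_k$ lies in the normal cone of a disc and the normal cone map is monotone. With $\tilde x_k=x_k/\kappa_k$, we obtain
$$\dot W\le-\delta\|Di\|^2+I\,\|Di\|\,\big(\|D\tilde x\|+\|D(1/g)\|\big). \tag{23}$$

For almost every $t$ with $|i_k|=I_k$, the velocity $\dot i_k$ is orthogonal to $i_k$. Hence $|\dot i_k|\le|\kappa_k\varrho_k+d_k|$ almost everywhere. The right side is continuous in $t$ and at most $CR_0$ at $t=0$. Therefore $\limsup_{\tau\to0}W(0)\le CR_0^2$.

Integrate (23) over $[0,T]$, drop $W(T)\ge0$, and let $\tau\to0$ by dominated convergence. By (10) and $g_k\ge1$,
$$|\dot{\tilde x}_k|\le\frac{\delta|f_k|}{2I},\qquad \Big|\frac{d}{dt}\frac1{g_k}\Big|\le\epsilon_k|\Delta_k| .$$
It follows that
$$\|\dot i\|_T\le\frac12\|f\|_T+\frac{I\max_k\epsilon_k}{\delta}\|\Delta\|_T+CR_0 .$$
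Inserting (21) and the bound on $\epsilon_k$ from (10) gives
$$\|\dot i\|_T\le\Big(\frac12+\frac7{16}\Big)\|f\|_T+CR_0. \tag{24}$$

**Step 5: Closing the loop.** By (22), $\|f\|_T\le\|\dot i\|_T+CR_0$. The gain in (24) is $15/16<1$, so $\|f\|_T\le CR_0$ for all $T$.

By (17), (18), (20)–(22) and (24), each of the signals
$$i-i^\star,\quad \dot i,\quad \eta,\quad \dot\eta,\quad d,\quad \dot x$$
then has $L^2(0,\infty)$ norm at most $CR_0$. Equation (22) also gives $\sup_t\|x(t)\|\le CR_0$.

If a function $\xi$ and its derivative both lie in $L^2(0,\infty)$, then $\xi(t)\to0$ and
$$\|\xi(t)\|^2\le\|\xi(0)\|^2+2\|\xi\|_{L^2}\|\dot\xi\|_{L^2}.$$
Apply this to $i-i^\star$ and to $\eta$. The state stays within $CR_0$ of the equilibrium, which proves Lyapunov stability. Moreover $i\to i^\star$ and $g\to g^\star$, and then $u\to u^\star$ by (1).

Finally, $jxi^\star=d-jx(i-i^\star)$ lies in $L^2$, and so does its derivative. Hence $x_ki_k^\star\to0$. By (5), $i_k^\star\ne0$ exactly when $u_k^\star\ne0$. This proves (a) and (b).

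The first claim of (c) follows from (5). A constant-power solution with all converter voltage magnitudes at least $u_0$ satisfies (1) and (5), so it equals $u^\star$ by Proposition III.1(c). ∎

## References

[1] K. Zhuang, L. Huang, H. Xin, X. He, V. Häberle, and F. Dörfler, "Dispatchable current source virtual oscillator control achieving global stability," arXiv:2510.26977, 2025.

[2] M. Colombino, D. Groß, J.-S. Brouillon, and F. Dörfler, "Global phase and magnitude synchronization of coupled oscillators with application to the control of grid-forming power inverters," *IEEE Trans. Autom. Control*, vol. 64, no. 11, 2019.

[3] W. Dong, H. Xin, D. Wu, and L. Huang, "Small signal stability analysis of multi-infeed power electronic systems based on grid strength assessment," *IEEE Trans. Power Syst.*, vol. 34, no. 2, 2019.

[4] C. Liu et al., "Generalized operational short-circuit ratio for grid strength assessment in power systems with high renewable penetration," *IEEE Trans. Power Syst.*, 2024.

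[5] L. Huang, V. Häberle, R. Leng, H. Xin, H. Geng, F. Dörfler, and X. He, "Decentralized stability certificates for interoperability in power-electronics-dominated power systems," arXiv:2610.26527, 2026.

[6] Q. Qu, K. Chen, X. Xiang, W. Li, and Y. Gu, "A small-gain-like framework for large-signal stability evaluation of multi-converter systems," arXiv:2608.29570, 2026.

[7] L. Streitmatter, T. Joswig-Jones, and B. Zhang, "Convexity and optimal online control of grid-interfacing converters with current limits," arXiv:2603.17135, 2026.

[8] K. Dvijotham, S. Low, and M. Chertkov, "Solving the power flow equations: A monotone operator approach," arXiv:1506.08472, 2015.

[9] C. Wang, A. Bernstein, J.-Y. Le Boudec, and M. Paolone, "Explicit conditions on existence and uniqueness of load-flow solutions in distribution networks," arXiv:1602.08372, 2016.

[10] J. W. Simpson-Porco, "A theory of solvability for lossless power flow equations, Part II: Conditions for radial networks," arXiv:1701.02047, 2017.

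[11] T. Van Cutsem and C. Vournas, *Voltage Stability of Electric Power Systems*. Kluwer, 1998.

[12] C. Avraam and E. Mallada, "Voltage collapse stabilization in star DC networks," arXiv:2104.09381, 2021.

[13] M. Keller, Y. Pinchover, and F. Pogorzelski, "Optimal Hardy inequalities for Schrödinger operators on graphs," *Commun. Math. Phys.*, vol. 358, 2018.

[14] L. Slavin and V. Vasyunin, "Sharp results in the integral-form John–Nirenberg inequality," *Trans. Amer. Math. Soc.*, vol. 363, 2011.

[15] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
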